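# The Common Information of Strategic Decoders in the Gray-Wyner Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes an i.i.d. source and commits to a code for the Gray-Wyner network. Its $K$ decoders then play a finite Bayesian game. We ask which rates induce a target distribution of states and actions in an equilibrium with vanishing regret. For every game and every target, we give the exact single-letter answer when the total rate is minimal, and when all private rates but one vanish. The new constraint is that each decoder must still obey after learning the conditional law of its own action given the common auxiliary variable. This yields a strategic version of Wyner's common information, which for two bits can be almost $2$ while Wyner's is almost $0$. For non-interacting decoders, and for deterministic targets in any game, we determine exactly when the classical Gray-Wyner limit is attained. For deterministic targets with unlimited pre-shared randomness, we obtain the region at all rates. The first result also holds for the worst exact equilibrium if interactions are pairwise zero-sum and every action is strictly dominant under some belief.

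## I. Introduction

This paper concerns the rates that an informed encoder needs in order to steer several self-interested decoders through one public link and one private link per decoder. The model is that of Bou Rouphael and Le Treust [1]. It places the Bayesian persuasion game of Kamenica and Gentzkow [2] on the network of Gray and Wyner [3], and lets the cost of each decoder depend on the actions of the others.

With one decoder, Le Treust and Tomala [4] show that the long-run problem is one-shot persuasion under the usual mutual information constraint. A formula of the same kind for successive refinement is given in [5]. With many decoders and no rate limit, the attainable outcomes are the Bayes correlated equilibria of Bergemann and Morris [6]. For the Gray-Wyner network, [1] states upper and lower bounds in which every decoder observes the common auxiliary variable. Without incentives, the least public rate compatible with the least total rate is Wyner's common information [7]; see [8] for the lossy case. Equivocation constraints in this network are studied in [9], [10].

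These results suggest two principles for the network. One is that the decoders must be persuaded knowing the whole common layer. The other is that the common layer can be hidden, so that classical rates and plain obedience suffice. We show that the correct principle lies between them. Each decoder learns its *forecast*, the conditional law of its own action given the common layer. Everything else can be hidden, letter by letter, by keys whose length does not grow with the block length.

Our results are the following. The first three use equilibria with vanishing regret.

- For every finite game and target, Theorem 1 gives the exact region at minimal total rate, and when at most one private rate is nonzero. It yields the strategic common information.
- For non-interacting decoders, Theorem 2 shows that the classical minimum of a weighted sum of rates is attained if and only if some classical optimizer has obedient forecasts.
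- For deterministic targets in any game, Theorem 3 gives this criterion at every Pareto-minimal point of the Gray-Wyner region. It also gives the whole region when pre-shared randomness is free.
- Theorem 4 extends Theorem 1 to the worst exact equilibrium, the criterion of [1], for pairwise zero-sum interactions under a dominance assumption.

A binary example shows that incentives can make a private link of unlimited rate worthless. It also shows that the upper bound of [1, Theorem 1] fails as stated. We use no result of [1].

We do not determine the region at the remaining rates. Even for indifferent decoders, that problem contains the broadcast coordination problem of Cuff, Permuter and Cover [11].

Several tools come from earlier work. Lehrer and Sorin [12] simulate private recommendations by keys and a public announcement, and [13] uses the players' types as keys. Neither work limits the rates. Schieler and Cuff [14] show that very short keys give per-letter secrecy. Our code uses soft covering and likelihood encoding [7], [15]. The converses adapt Ahlswede's wringing [16] and the conditioning arguments of [17], [18]. The added requirement here is that each decoder can carry out its part of the conditioning by itself.

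### A. Notations

There are $K\ge2$ decoders $\mathcal D_i$, $i\in[K]=\{1,\dots,K\}$. The source alphabet $\mathcal U$ and the action sets $\mathcal V_i$ are finite, and $\mathcal V=\prod_i\mathcal V_i$. The source is i.i.d. with law $P_U$ of full support. For $S\subseteq[K]$ we write $V_S=(V_i)_{i\in S}$, $V=V_{[K]}$ and $R_S=\sum_{i\in S}R_i$. For $R=(R_0,\dots,R_K)$, the vector $R+\varepsilon$ adds $\varepsilon$ to each rate. The simplex over $\mathcal X$ is $\Delta(\mathcal X)$, total variation distance is $\|\cdot\|$, binary entropy is $h$, and $X-Y-Z$ denotes a Markov chain.

## II. System Model

The encoder and the decoders have costs $c_e,c_1,\dots,c_K:\mathcal U\times\mathcal V\to[0,1]$.

**Definition 1.** An $(n,R)$-encoding and the decoding strategies are maps
$$\sigma:\mathcal U^n\to\Delta(\mathcal M_0\times\dots\times\mathcal M_K),\qquad \tau_i:\mathcal M_0\times\mathcal M_i\to\Delta(\mathcal V_i^n),$$
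with $|\mathcal M_j|\le2^{nR_j}$.

The game is played as follows.

- The encoder announces $\sigma$.
- It observes $U^n$ and draws the messages $(M_0,\dots,M_K)$.
- Each $\mathcal D_i$ observes $(M_0,M_i)$ and draws $V_i^n$ from $\tau_i$, independently of the others.

**Definition 2.** Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the rest. The *outcome* is the law of $(U_T,V_T)$, and the long-run costs are the expectations of $c_e$ and $c_i$ under it. The profile $\tau$ is an *$\varepsilon$-equilibrium* if no decoder can lower its long-run cost by more than $\varepsilon$ by changing its strategy. The $0$-equilibria form the set $BNE(\sigma)$ of Bayes-Nash equilibria.

**Definition 3.** Let $Q\in\Delta(\mathcal U\times\mathcal V)$ have marginal $P_U$. The set $\mathcal R(Q)$ consists of the $R\in\mathbb R_+^{K+1}$ such that, for every $\varepsilon>0$, some $(n,R+\varepsilon)$-encoding has an $\varepsilon$-equilibrium with outcome within $\varepsilon$ of $Q$.

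A link of rate zero is therefore a link of vanishing rate, not an absent link. The encoder's optimal cost, and its worst-equilibrium cost as in [1], are
$$\Gamma_e(R)=\min_{Q:\,R\in\mathcal R(Q)}\mathbb E_Q[c_e],\qquad \Gamma_e^n(R)=\inf_\sigma\max_{\tau\in BNE(\sigma)}\mathbb E[c_e(U_T,V_T)].$$
The set of pairs $(R,Q)$ with $R\in\mathcal R(Q)$ is closed. Hence the minimum is attained and $\Gamma_e$ is lower semicontinuous. Also $\Gamma_e^n\ge\Gamma_e$ for every $n$.

We define $\mathcal R^+(Q)$ in the same way, but with pre-shared randomness. Decoder $\mathcal D_i$ then also observes a finite variable $\Omega_i$. The tuple $\Omega=(\Omega_i)_i$ is independent of $U^n$ and known to the encoder, which chooses its law freely.

## III. Main Results

Given $(U,V)$ and an observation $B$ that includes $V_i$, the *regret* of $\mathcal D_i$ is
$$\rho_i(B)=\sup_\psi\ \mathbb E\big[c_i(U,V)-c_i(U,\psi(B),V_{-i})\big].$$
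Randomized deviations $\psi$ give the same supremum. The law $Q$ is a *Bayes correlated equilibrium* (BCE) if $\rho_i(V_i)=0$ for all $i$.

**Definition 4.** A *forecast structure* is a triple $(U,A,V)$ with $U\sim P_U$, $A=(A_1,\dots,A_K)$ and $A_i\in\Delta(\mathcal V_i)$, such that
$$P_{V_i|A}=A_i\quad\text{for all }i. \tag{C}$$
It is *obedient* if
$$\rho_i(A_i,V_i)=0\quad\text{for all }i. \tag{O}$$
It is *product* if
$$V_1,\dots,V_K\text{ are independent given }A. \tag{P}$$

The tuple $A$ plays the role of the common auxiliary variable, and $\mathcal D_i$ sees only $A_i$. Condition (C) says that the other forecasts would not improve the prediction of $V_i$.

**Definition 5.** The set $\mathcal R^\circ(Q)$ consists of the $R\in\mathbb R_+^{K+1}$ for which some obedient product forecast structure has $(U,V)\sim Q$ and
$$R_0+R_S\ge I(U;A,V_S)\qquad\text{for all }S\subseteq[K], \tag{1}$$
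including $S=\emptyset$. We set $\Gamma_e^\circ(R)=\min\{\mathbb E_Q[c_e]:R\in\mathcal R^\circ(Q)\}$.

This minimum is attained by Lemma 4 below.

### A. Arbitrary Games

**Theorem 1.** *For every game and every $Q$, we have $\mathcal R^\circ(Q)\subseteq\mathcal R(Q)$. Conversely, let $R\in\mathcal R(Q)$. Then $Q$ is a BCE and $R_0+R_{[K]}\ge I_Q(U;V)$. Moreover $R\in\mathcal R^\circ(Q)$ in each of the following cases:*

1. *$R_0+R_{[K]}=I_Q(U;V)$;*
2. *at most one of $R_1,\dots,R_K$ is nonzero.*

Take $A_i$ to be the point mass at $V_i$. This shows that every BCE is attained with public rate $I_Q(U;V)$ and vanishing private rates. Incentives thus never increase the minimal total rate. They restrict how much of it can be moved to the private links.

**Corollary 1 (strategic common information).** *Let $Q$ be a BCE. The least $R_0$ among the $R\in\mathcal R(Q)$ of total rate $I_Q(U;V)$ is*
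$$C(Q)=\min I(U;A),$$
*where the minimum is over obedient product forecast structures with $(U,V)\sim Q$ and $U-V-A$.*

*Proof.* At minimal total rate, (1) with $S=[K]$ forces $U-V-A$, and (1) with $S=\emptyset$ gives $R_0\ge I(U;A)$. Conversely, take $R_0=I(U;A)$ and $R_i=I(U;V_i|A,V_1,\dots,V_{i-1})$. These rates sum to $I(U;V)$. By (P), removing some $V_j$ from the conditioning can only decrease $R_i$. The chain rule then gives $R_S\ge I(U;V_S|A)$, which proves (1). ∎

If the costs $c_i$ are constant and $V=U$, then $C(Q)$ is Wyner's common information. Indeed, any $W$ that makes the $V_i$ independent can be replaced by its function $A=(P_{V_i|W})_i$.

Let $\Gamma^{\rm p}_e(r)=\min\{\mathbb E_Q[c_e]:Q\text{ is a BCE},\ I_Q(U;V)\le r\}$. This is the optimal cost when a total rate $r$ can be allocated freely. Theorem 1 immediately gives the following.

**Corollary 2.** *Let $r=R_0+R_{[K]}$. Then $\Gamma_e^{\rm p}(r)\le\Gamma_e(R)\le\Gamma_e^\circ(R)$.*

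1. *If at most one private rate is nonzero, then $\Gamma_e(R)=\Gamma_e^\circ(R)$.*
2. *Suppose that $\Gamma_e^{\rm p}(r')>\Gamma_e^{\rm p}(r)$ for all $r'<r$. Then $\Gamma_e(R)=\Gamma_e^{\rm p}(r)$ if and only if $\Gamma_e^\circ(R)=\Gamma_e^{\rm p}(r)$.*

**Remark 1.** We claim no cardinality bound for $A$. By the proof of Lemma 1, restricting forecasts to a grid of mesh $\eta$ changes the outcome and the regret by $O(\eta)$ and increases no rate. On a fixed grid, the conditions of Definition 5 are convex in the joint law.

### B. The Boundary of the Gray-Wyner Region

Fix marginals $Q_{UV_1},\dots,Q_{UV_K}$ and prices $\lambda\in\mathbb R_+^K$. Put
$$F(W)=I(U;W)+\sum_i\lambda_iI(U;V_i|W),\qquad G_\lambda=\min F(W),$$
where the minimum is over all laws of $(U,W,V)$ with these marginals. This is the classical Gray-Wyner minimum of $R_0+\sum_i\lambda_iR_i$.

**Theorem 2.** *Suppose that each $c_i$ depends only on $(u,v_i)$. The following are equivalent.*

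1. *Some $Q$ with the given marginals and some $R\in\mathcal R(Q)$ satisfy $R_0+\sum_i\lambda_iR_i\le G_\lambda$.*
2. *Some obedient forecast structure with the given marginals has $F(A)=G_\lambda$.*

The lossless Gray-Wyner region of $V=f(U)$ is the set of $R$ with $R_0\ge I(U;W)$ and $R_i\ge H(V_i|W)$ for some $W$.

**Theorem 3.** *Let the game be arbitrary, and let $V=f(U)$ under $Q$.*

1. *$R\in\mathcal R^+(Q)$ if and only if there are variables $A_i\in\Delta(\mathcal V_i)$ that satisfy (O), $P_{V_i|A_i}=A_i$, and*
$$R_0\ge I(U;A),\qquad R_i\ge H(V_i|A_i)\quad\text{for all }i.$$
2. *Let $R$ be Pareto-minimal in the lossless Gray-Wyner region. Then $R\in\mathcal R(Q)$ if and only if $R\in\mathcal R^+(Q)$. Both hold if and only if some obedient forecast structure with $(U,V)\sim Q$ has $R_0=I(U;A)$ and $R_i=H(V_i|A)$ for all $i$.*

### C. The Worst Equilibrium

Consider two assumptions on the decoders' costs.

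- **(Z)** We have $c_i(u,v)=a_i(u,v_i)+\sum_{j\ne i}b_{ij}(u,v_i,v_j)$, with $b_{ij}(u,v_i,v_j)=-b_{ji}(u,v_j,v_i)$.
- **(D)** For each $i$ and $v_i$, there is $\xi_{i,v_i}\in\Delta(\mathcal U)$ under which $v_i$ has strictly lower expected cost than every other action, for every $v_{-i}$.

Assumption (Z) covers non-interacting decoders and two decoders with constant-sum costs. The cost $c_e$ remains arbitrary.

**Theorem 4.** *Assume (Z) and (D), and let $R\in\mathcal R^\circ(Q)$. For every $\varepsilon>0$ and all large $n$, there is an $(n,R+\varepsilon)$-encoding all of whose Bayes-Nash equilibria have outcome within $\varepsilon$ of $Q$.*

*Consequently, whenever $\Gamma_e(R)=\Gamma_e^\circ(R)$,*
$$\lim_{\varepsilon\downarrow0}\liminf_n\Gamma_e^n(R+\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_n\Gamma_e^n(R+\varepsilon)=\Gamma_e^\circ(R).$$

### D. A Binary Example

Let $U=(X_1,X_2)$ be two uniform bits that differ with probability $\delta\in(0,\frac12)$. Each of two decoders chooses a bit or abstains. Abstaining costs $\theta\in(\delta,\frac12]$. Choosing a bit costs $0$ if the other decoder chooses the same bit, and $1$ otherwise. The target is $V_i=X_i$, which is a BCE.

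**Proposition 1.** *If $\theta<\frac12$, then $C(Q)=1+h(\delta)$, and $(R_0,0,R_2)\in\mathcal R(Q)$ if and only if $R_0\ge1+h(\delta)$. If $\theta=\frac12$, then $C(Q)=1+h(\delta)-4\delta$.*

*Proof.* Obedience means $\Pr[X_1\ne X_2\,|\,A_i,X_i]\le\theta$. By (C) and (P), $X_1$ is independent of $X_2$ given $A_1$. So, whenever $A_1$ gives positive mass to both bits,
$$\Pr[X_2=0|A_1]\le\theta\quad\text{and}\quad\Pr[X_2=1|A_1]\le\theta .$$
The same holds with the decoders exchanged.

For $\theta<\frac12$ this is impossible. Thus $A$ determines $U$, and $\mathcal R^\circ(Q)=\{R:R_0\ge H(U)\}$. Theorem 1 gives both claims.

For $\theta=\frac12$, the bits differ with probability $\frac12$ on the event that $A_i$ is not a point mass. That event therefore has probability at most $2\delta$. Hence $H(X_i|A)\le2\delta$ and $I(U;A)\ge1+h(\delta)-4\delta$. For equality, let both forecasts be uniform with probability $2\delta$, and otherwise let both be the point mass at one uniform bit. ∎

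Wyner's common information for this source is $1+h(\delta)-2h\big(\frac{1-\sqrt{1-2\delta}}2\big)$ [7]. As $\delta\to\frac12$ with $\delta<\theta<\frac12$, it tends to $0$, while $C(Q)$ tends to $2$.

For $\theta<\frac12$, the triple $(1,0,1)$ lies in the classical region and in $\mathcal R^+(Q)$, but not in $\mathcal R(Q)$. The obvious scheme encrypts $X_1^n$ on the public link with a short key. It fails because $\mathcal D_2$ can identify the key by comparing each decryption with $X_2^n$. Proposition 1 shows that every other scheme fails too.

**Remark 2.** Take $\theta<\frac12$, and let each decoder's bit be compared with the other source bit instead of the other action. The proof above is unchanged. Let $c_e=\frac12\sum_i\mathbf 1\{v_i\ne x_i\}$. Then $\Gamma_e(1,0,1)>0$. By lower semicontinuity, $\Gamma^n_e(1+\varepsilon,\varepsilon,1+\varepsilon)$ is bounded away from zero for small $\varepsilon$, uniformly in $n$. Yet the upper bound $\Gamma_e^\star$ of [1] is zero at these rates, as one sees by taking $W_0$ constant and $W_i=X_i$.

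## IV. Achievability Proofs of Theorems 1 and 2

We first reduce to finitely many forecasts. We then build an ideal law under which the decoders' beliefs are exactly the single-letter ones. Finally we show that the encoder can reproduce this law up to a vanishing error.

### A. Finite Structures

Call $(U,A,V)$ a *finite structure* if the $A_i$ take values in finite sets, $P_{V_i|A}$ depends only on $A_i$, and $P_A$ and all $P_{V_i|A_i}$ are rational.

**Lemma 1.** *Let $(U,A,V)$ be an obedient forecast structure and let $\eta>0$. There is a finite structure $(U,\hat A,\hat V)$ with $\Pr[\hat V\ne V]\le\eta$, with regrets $\rho_i(\hat A_i,\hat V_i)\le\eta$, and with*
$$I(U;\hat A,\hat V_S)\le I(U;A,V_S),\qquad I(U;\hat V_i|\hat A)\le I(U;V_i|A).$$
*It satisfies (P) if the original structure does.*

*Proof.* Let $\eta'=\eta/(2K+2)$. Let $r_i$ round $\Delta(\mathcal V_i)$ to finitely many rational points, with error at most $\eta'$. Obtain $\hat A$ from $(r_i(A_i))_i$ through a channel that alters it with probability at most $\eta'$ and makes its law rational.

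Independently for each $i$, draw $\hat V_i$ from $V_i$ through a maximal coupling of the distributions $A_i$ and $\hat A_i$. Given $(A,\hat A)$, the law of $\hat V_i$ is $\hat A_i$. So we have a finite structure, and (P) is preserved.

Outside an event of probability $\eta/2$, we have $\hat V=V$ and $\hat A_i=r_i(A_i)$ for all $i$. The gain from a deviation $\psi(\hat A_i,\hat V_i)$ therefore exceeds the gain from $\psi(r_i(A_i),V_i)$ in the original structure by at most $\eta$.

The first information inequality is data processing. For the second, use $I(A;\hat V_i|\hat A)=0$:
$$I(U;\hat V_i|\hat A)\le I(U;\hat V_i|A,\hat A)\le I(U;V_i|A).\qquad∎$$

### B. Codebook Generation

Fix a finite structure with law $q$ that satisfies (P). Write $I_S=I(U;A,V_S)$, and fix positive rates with $R_0+R_S>I_S$ for all $S$.

By rationality, there are an integer $L$ and maps $\alpha=(\alpha_i)_i$ and $\beta_i$ such that, for $J$ uniform on $\mathbb Z_L$,
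$$\alpha(J)\sim q_A,\qquad\beta_i(a_i,J)\sim q_{V_i|A_i=a_i}.$$

*Key.* The key $\omega=(\Pi,s_1,\dots,s_K)$ consists of a uniform permutation $\Pi$ of $\mathbb Z_L$ and independent uniform shifts $s_i\in\mathbb Z_L$. The share of $\mathcal D_i$ is $\omega_i=(\alpha_i\circ\Pi,s_i)$. Its size does not depend on $n$.

*Messages.* The public message is an index $m_0\in\{1,\dots,N_0\}$. The private message is $M_i=(\omega_i,\ell_i)$, with $\ell_i\in\{1,\dots,N_i\}$. The rates allow $N_j=2^{nR_j-O(1)}$.

*Codebook.* Draw words $J_0^n(m_0)$ and $J_i^n(m_0,\ell_i)$ independently and uniformly from $\mathbb Z_L^n$. Put
$$A_t=\alpha\big(\Pi(J_{0,t}(m_0))\big),\qquad V_{i,t}=\beta_i\big(A_{i,t},J_{i,t}(m_0,\ell_i)+s_i\big).$$
Decoder $\mathcal D_i$ can compute $(A_i^n,V_i^n)$ from its messages. Its recommended strategy is to play $V_i^n$.

*Encoding.* Under the *ideal law* $\bar P$, the key and all indices are independent and uniform, and $U^n\sim q^n(\cdot|A^n,V^n)$ given them. The true encoder draws $\omega$ independently of the source, then draws the indices from $\bar P(\cdot|\omega,u^n)$. It uses arbitrary indices where this law is undefined.

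### C. Analysis of the Approximation Error

**Lemma 2.** *For some sequence of codebooks, the true law of the source, key and indices is within $o(1)$ of $\bar P$.*

*Proof.* The distance equals $\mathbb E_\omega\|\bar P_{U^n|\omega}-P_U^n\|$. We bound its mean over the codebook for a fixed $\omega$. The probability $\bar P(u^n|\omega)$ is the average of $q^n(u^n|A^n,V^n)$ over all index tuples, and each term has mean $P_U^n(u^n)$.

Fix a small $\eta>0$. Let $\chi$ be such a term, multiplied by the indicator of the event
$$q^n(u^n|A^n,V_S^n)\le2^{n(I_S+\eta)}P_U^n(u^n)\quad\text{for all }S. \tag{2}$$
By the law of large numbers, the expected mass removed by (2), summed over $u^n$, is $o(1)$.

Terms with different $m_0$ are independent. Consider two terms $\chi,\chi'$ with the same $m_0$, whose private indices agree exactly on $S$. They are independent given $(A^n,V_S^n)$. By (P), each has conditional mean at most $q^n(u^n|A^n,V_S^n)$, and each vanishes if (2) fails for $S$. Hence
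$$\mathbb E[\chi\chi']\le2^{n(I_S+\eta)}P_U^n(u^n)^2.$$
Such pairs form a fraction at most $1/(N_0\prod_{i\in S}N_i)$ of all pairs. The standard deviation of the average of the $\chi$ is therefore at most
$$P_U^n(u^n)\Big(\sum_S2^{-n(R_0+R_S-I_S-\eta)+O(1)}\Big)^{1/2}.$$
Summing over $u^n$ gives $o(1)$. ∎

### D. Analysis of Bayes-Nash Equilibria

**Lemma 3.** *Under $\bar P$, for every codebook, every $t$ and every $i$, we have $(U_t,A_t,V_t)\sim q$ and*
$$(M_0,M_i)-(A_{i,t},V_{i,t})-(U_t,A_t,V_t).$$

*Proof.* Given the indices, the symbols $\Pi(J_{0,t})$ and $J_{j,t}+s_j$, $j\in[K]$, are independent and uniform. This gives the law $q$.

Now condition also on $\omega_i$. The permutation $\Pi$ is uniform among those with the given map $\alpha_i\circ\Pi$. So $\Pi(J_{0,t})$ is uniform on $\alpha_i^{-1}(A_{i,t})$. The shifts $s_j$, $j\ne i$, remain independent and uniform. The conditional law of $(A_t,V_{-i,t},U_t)$ is thus
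$$q(a|A_{i,t})\prod_{j\ne i}q(v_j|a_j)\ q(u|a,V_{i,t},v_{-i}).$$
This equals $q(a,v_{-i},u|A_{i,t},V_{i,t})$, by (P) and because $q_{V_i|A}$ depends only on $A_i$. ∎

Let $R\in\mathcal R^\circ(Q)$. Apply Lemma 1, then build the code at rates $R+\varepsilon$. By Lemma 3, no deviation gains more than $\eta$ at any stage under $\bar P$. By Lemma 2, the recommended strategies form an $(\eta+o(1))$-equilibrium under the true law, with outcome within $\eta+o(1)$ of $Q$. Taking $\eta<\varepsilon$ proves $\mathcal R^\circ(Q)\subseteq\mathcal R(Q)$.

### E. Non-Interacting Decoders

Suppose that $c_i$ depends only on $(u,v_i)$. Take a finite structure, which need not satisfy (P), and rates with $R_0>I(U;A)$ and $R_i>I(U;V_i|A)$. Keep the key, messages and codebook above. We use the following ideal laws.

- Under $\bar P_0$, the pair $(\omega,m_0)$ is uniform and $U^n\sim q^n(\cdot|A^n)$.
- Under $\bar P_i$, the triple $(\omega,m_0,\ell_i)$ is uniform and $U^n\sim q^n(\cdot|A^n,V_i^n)$.

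The encoder draws $\omega$, then $m_0$ from $\bar P_0(\cdot|\omega,u^n)$, then each $\ell_i$ from $\bar P_i(\cdot|\omega,m_0,u^n)$.

The calculation of Lemma 2, without private indices, shows that the true law of $(\omega,m_0,U^n)$ is within $o(1)$ of $\bar P_0$. Repeat it for the average over $\ell_i$, conditionally on $A^n$, with the truncation
$$q^n(u^n|A^n,V_i^n)\le2^{n(I(U;V_i|A)+\eta)}q^n(u^n|A^n).$$
The terms are now conditionally independent, with mean $q^n(u^n|A^n)$ before truncation. So the $(\omega,m_0,U^n)$-marginal of $\bar P_i$ is also within $o(1)$ of $\bar P_0$. These bounds hold on average over the codebook, and hence simultaneously for some codebook. The true law of $(\omega,m_0,\ell_i,U^n)$ is then within $o(1)$ of $\bar P_i$.

As in Lemma 3, under $\bar P_i$ the triple $(U_t,A_t,V_{i,t})$ has its single-letter law, and the belief of $\mathcal D_i$ about $U_t$ is $q(\cdot|A_{i,t},V_{i,t})$. This controls its regret.

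Now start from any obedient forecast structure. Apply Lemma 1, let $\eta$ and $\varepsilon$ tend to zero, and take a convergent subsequence of outcomes. We obtain
$$\big(I(U;A),\,I(U;V_1|A),\dots,I(U;V_K|A)\big)\in\mathcal R(Q) \tag{3}$$
for some $Q$ with the same marginals $Q_{UV_i}$. This proves $2\Rightarrow1$ in Theorem 2.

## V. Converse Proofs of Theorems 1 and 2

### A. Limits and Symmetrization

The triples $(U,A,V)$ take values in a fixed compact space. Every sequence of them therefore has a subsequence that converges in law. Mutual information is lower semicontinuous under this convergence.

**Lemma 4.** *Consider a sequence of triples that converges in law.*

1. *If $\rho_i(A_i,V_i)\to0$ for all $i$, the limit satisfies (O).*
2. *If $\mathbb E\|P_{V_i|A}-A_i\|\to0$ for all $i$, the limit satisfies (C).*
3. *If $\mathbb E\|P_{V|A}-\bigotimes_iA_i\|\to0$, the limit satisfies (C) and (P).*

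*Proof.* Condition (O) says that
$$\mathbb E\big[\phi(A_i,V_i)\big(c_i(U,V)-c_i(U,v_i',V_{-i})\big)\big]\le0$$
for all $v_i'$ and all continuous $\phi$ with values in $[0,1]$. The left side is at most $\rho_i(A_i,V_i)$ and is continuous in the law. For the other claims, pass to the limit in $\mathbb E[\phi(A)(\mathbf 1\{V_i=v_i\}-A_i(v_i))]$ and in $\mathbb E[\phi(A)(\mathbf 1\{V=v\}-\prod_iA_i(v_i))]$. ∎

Let $R\in\mathcal R(Q)$, and take an encoding and an $\varepsilon$-equilibrium as in Definition 3. Reorder the time indices by an independent uniform permutation $\Sigma$, and set $Z=(M_0,\Sigma)$. In this section, $U^n$ and $V^n$ denote the reordered sequences. They have four properties.

(a) The sequence $U^n$ is i.i.d., and each $(U_t,V_t)$ is distributed as the outcome.

(b) Entropies conditional on $Z$ are unchanged by any fixed permutation of the time indices.

(c) We have $I(U^n;Z)\le n(R_0+\varepsilon)$ and $I(U^n;V_S^n|Z)\le n(R_S+|S|\varepsilon)$.

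(d) For each $t$, the regret of $\mathcal D_i$ at position $t$, given $(Z,V_i^n)$, is at most $\varepsilon$.

Only (d) needs comment. Given a rule $\psi(Z,V_i^n)$, the decoder first draws its actions from $\tau_i$. For each original time $t'$, it then draws $\Sigma$ conditionally on $\Sigma(t)=t'$ and plays $\psi$ at time $t'$. The long-run gain of this strategy equals the gain of $\psi$ at position $t$.

Letting $\varepsilon\to0$ in (d) shows that $Q$ is a BCE. Since the source is i.i.d.,
$$H(M_0,\dots,M_K)\ge I(U^n;V^n)\ge nI(U_t;V_t). \tag{4}$$
This gives $R_0+R_{[K]}\ge I_Q(U;V)$.

### B. Proof of Theorem 1, Cases 1 and 2

The total correlation of the private messages is
$$D=\sum_{i=1}^KH(M_i|M_0)-H(M_1,\dots,M_K|M_0).$$
In case 1, we have $D\le\sum_{j=0}^KH(M_j)-H(M_0,\dots,M_K)$, so (4) gives $D/n\to0$ as $\varepsilon\to0$. In case 2, say $R_2=\dots=R_K=0$. Then $D\le\sum_{i\ge2}H(M_i)\le nK\varepsilon$. In both cases $D\le n\zeta$ for some $\zeta\in(0,1)$ that tends to zero with $\varepsilon$.

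The quantity $D$ is a divergence from a product law, and the decoders act independently. By data processing and the chain rule, for every $m\le n$,
$$\sum_{k=0}^{m-1}E_k\le n\zeta,\qquad E_k=\sum_iH(V_{i,k+1}|Z,V_i^k)-H(V_{k+1}|Z,V^k).$$
Take $m=\lceil n\sqrt\zeta\rceil$. Some $k<n\sqrt\zeta$ has $E_k\le\sqrt\zeta$. Define
$$(U,V)=(U_{k+1},V_{k+1}),\qquad A_i=P_{V_{i,k+1}|Z,V_i^k}.$$

Decoder $\mathcal D_i$ can compute $A_i$ from $Z$ and its own actions. By (d), $\rho_i(A_i,V_i)\le\varepsilon$.

Next, $E_k$ is the expected divergence of $P_{V_{k+1}|Z,V^k}$ from $\bigotimes_iA_i$. Pinsker's inequality and convexity give $\mathbb E\|P_{V|A}-\bigotimes_iA_i\|\to0$.

Finally, $(A,V_{S,k+1})$ is a function of $(Z,V^k,V_S^n)$. By (a) and (b), the quantity $I(U_t;Z,V^k,V_S^n)$ is the same for all $t>k$. Since the $U_t$ are independent, (c) gives
$$(n-k)\,I(U;A,V_S)\le I(U^n;Z,V^k,V_S^n)\le n\big(R_0+R_S+(K+1)\varepsilon\big)+k\log|\mathcal V|.$$

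Let $\varepsilon\to0$, so that $k/n\to0$. By Lemma 4 and lower semicontinuity, a subsequential limit is an obedient product forecast structure that satisfies (1). ∎

### C. Proof of Theorem 2, $1\Rightarrow2$

Here the private messages may be strongly dependent. The classical auxiliary variable also contains past source symbols, which the decoders do not see. We show that, at a suitable scale, each decoder can nevertheless recover its forecast from its own actions.

Let $Y_t=(U_t,V_t)$, $\Lambda=\log(|\mathcal U||\mathcal V|)$ and $\kappa=1+\sum_i\lambda_i$. Fix an integer $d\ge1$. Independent repetition of the code preserves its rates, outcome and regret. We may thus assume that $(d+1)^{d+1}$ divides $n$.

*Choice of scale.* Put $H_i(l)=H(V_{i,n}|Z,Y^l)$. Each $H_i$ is nonincreasing, and $0\le\sum_iH_i\le\Lambda$. Among the lengths $n(d+1)^{j-d-1}$, $0\le j\le d$, there are therefore two consecutive ones, $l$ and $m=(d+1)l<n$, with
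$$H_i(l)-H_i(m)\le\Lambda/d\quad\text{for all }i. \tag{5}$$

*A decoder's own actions suffice.* Let $B_i=(V_{i,l+1},\dots,V_{i,m})$. By the chain rule and (b),
$$(m-l)H(V_{i,n}|Z,V_i^m)\le H(B_i|Z)\le l\Lambda+H(B_i|Z,Y^l)\le l\Lambda+(m-l)H_i(l).$$
Together with (5), this gives
$$H(V_{i,n}|Z,V_i^m)\le H_i(m)+2\Lambda/d. \tag{6}$$

*A nearly optimal auxiliary variable.* For $l\le k<n$, let $W_k=(Z,Y^l,U^k)$, and let $F_k$ be the value of $F$ for the triple $(U_n,W_k,V_n)$. By (b), position $n$ may be replaced by position $k+1$ in $F_k$. The chain rule and (c) give
$$\sum_{k=l}^{n-1}I(U_{k+1};W_k)=I(U_{l+1}^n;Z,Y^l)\le n(R_0+\varepsilon)+l\Lambda,$$
$$\sum_{k=l}^{n-1}I(U_{k+1};V_{i,k+1}|W_k)\le I(U^n;V_i^n|Z,Y^l)\le n(R_i+\varepsilon)+l\Lambda .$$
Hence $\sum_kF_k\le nG_\lambda+\kappa(n\varepsilon+l\Lambda)$.

For a given law of $(U,V)$, the minimum of $F$ over $W$ is $H(U)$ plus the convex envelope of $p\mapsto\sum_i\lambda_iI_p(U;V_i)-H_p(U)$. It is therefore continuous in that law. So $F_k\ge G_\lambda-\eta$ for every $k$, where $\eta\to0$ with $\varepsilon$.

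Since $G_\lambda\le\kappa\Lambda$, the nonnegative numbers $F_k-G_\lambda+\eta$ sum to at most $2\kappa l\Lambda+n(\eta+\kappa\varepsilon)$. One of the $dl$ indices $k\in[l,m)$ thus satisfies
$$F_k\le G_\lambda+2\kappa\Lambda/d+(d+1)^{d+1}(\eta+\kappa\varepsilon). \tag{7}$$

*The forecasts.* Set $(U,V)=(U_n,V_n)$ and
$$A_i=P_{V_{i,n}|W_k},\qquad A_i'=P_{V_{i,n}|Z,V_i^m}.$$
The tuple $A$ satisfies (C). It is a function of $W_k$ and has $H(V_i|A)=H(V_i|W_k)$, so $F(A)\le F_k$. By (d), $\rho_i(A_i',V_i)\le\varepsilon$.

Both $W_k$ and $(Z,V_i^m)$ are functions of $(Z,Y^m)$. By (5) and (6), the entropy of $V_{i,n}$ given either one exceeds $H_i(m)$ by at most $2\Lambda/d$. By Pinsker's inequality, both $A_i$ and $A_i'$ are within $O(d^{-1/2})$ of $P_{V_{i,n}|Z,Y^m}$ in expectation.

Let $d\to\infty$, and choose $\varepsilon$ for each $d$ so that the last term of (7) tends to zero. Along a subsequence, $(U,A,V)$ and $(U,A',V)$ have a common limit. By Lemma 4 it is an obedient forecast structure. Under (C),
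$$I(U;V_i|A)=\mathbb E[H(A_i)]-H(V_i)+I(V_i;U,A),$$
where $H(A_i)$ is the entropy of the probability vector $A_i$. So $F$ is lower semicontinuous along the sequence, and the limit has $F(A)\le G_\lambda$. Equality follows from the definition of $G_\lambda$. ∎

## Appendix A: Proof of Theorem 3

Replace $c_i(u,v)$ by $c_i(u,v_i,f_{-i}(u))$. This leaves (O) unchanged, and changes the regret in any code by at most $2\Pr[V_T\ne f(U_T)]$. It therefore preserves $\mathcal R(Q)$ and $\mathcal R^+(Q)$. We may thus assume that the decoders do not interact.

*Converse of part 1.* Absorb each decoder's private randomization into $\Omega_i$. Set $(U,V)=(U_T,V_T)$ and
$$A_i=P_{V_{i,T}|T,M_0,\Omega_i,V_i^{T-1}}.$$
Then $P_{V_i|A_i}=A_i$ and $\rho_i(A_i,V_i)\le\varepsilon$. Moreover,
$$H(V_i|A_i)=\tfrac1nH(V_i^n|M_0,\Omega_i)\le R_i+\varepsilon.$$
By the chain rule,
$$nH(U)-n(R_0+\varepsilon)\le H(U^n,V^n|M_0,\Omega)\le nH(U|A)+nH(V|U).$$
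So $I(U;A)\le R_0+\varepsilon+H(V|U)$, and $H(V|U)\to0$ with $\varepsilon$. Pass to a limit as in Lemma 4. The identity $P_{V_i|A_i}=A_i$ is preserved, and $H(V_i|A_i)$, which is the expected entropy of the vector $A_i$, converges.

*Achievability of part 1.* Round $A$ to $\hat A$ as in Lemma 1, but keep $V=f(U)$. Choose a fine grid, and then a small enough alteration probability. The regret is then small, $I(U;\hat A)\le I(U;A)$, and $H(V_i|\hat A_i)$ is close to $H(V_i|A_i)$. Let $q$ be the resulting law, and drop the hats.

Use the public codebook and the law $\bar P_0$ of Section IV-E, with an independent permutation $\Pi_t$ at each time. Pre-share $\Omega_i=(\alpha_i\circ\Pi_t)_t$. The estimate in Lemma 2 holds uniformly over fixed keys, so the true law is within $o(1)$ of $\bar P_0$.

Under $\bar P_0$, the triples $(U_t,A_t,f(U_t))$ are i.i.d. with law $q$. Link $i$ can therefore carry $V_i^n=f_i(U^n)$, compressed conditionally on $A_i^n$, with vanishing error at any rate above $H(V_i|A_i)$. This message is a function of $(M_0,\Omega_i,V_i^n)$.

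Given $M_0$, the pairs $(\Pi_t,U_t)$ are independent over time. So the law of $U_t$ given $(M_0,\Omega_i,V_i^n)$ is $q(\cdot|A_{i,t},V_{i,t})$. The regret in the code is at most that of $q$ plus $o(1)$.

*Part 2.* Let $R\in\mathcal R^+(Q)$, and take $A$ from part 1. Then $R_0\ge I(U;A)$ and $R_i\ge H(V_i|A_i)\ge H(V_i|A)$. Pareto minimality forces equality throughout. Hence $P_{V_i|A}=P_{V_i|A_i}=A_i$, which is (C). Conversely, such a structure gives $R\in\mathcal R(Q)$ by (3), and $\mathcal R(Q)\subseteq\mathcal R^+(Q)$. ∎

## Appendix B: Proof of Theorem 4

Let $\gamma>0$ be a common lower bound on the dominance margins in (D). Fix an integer $b\ge K/\min_uP_U(u)$ and a small rational $\mu>0$. Let $q$ be the product finite structure given by Lemma 1 with $\eta=\mu^2$.

We add a label $\bot$, which carries a fixed recommendation. Let $q'$ be the mixture of the following components.

- The *main component* has weight $1-(K+b)\mu$ and law $q$.
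- For each $i$, *component $i$* has weight $\mu$. In it, $(A_i,V_i)\sim q_{A_iV_i}$, $U\sim\xi_{i,V_i}$, and $A_j=\bot$ for $j\ne i$.
- The last component has weight $b\mu$. All its labels are $\bot$, and its state law is chosen so that $q'_U=P_U$. The choice of $b$ makes this possible.

Then $q'$ is a product finite structure, and $A$ identifies the component. So each $I(U;A,V_S)$ exceeds its value under $q$ by at most $(K+b)\mu\log|\mathcal U|$. For small $\mu$, the code of Section IV-B applies to $q'$ at rates $R+\varepsilon$.

Take any Bayes-Nash equilibrium of this code. At time $T$, let $V'$ be its actions and $V$ the recommendations. Put $\tilde V_i=V_i$ if $A_i\ne\bot$, and $\tilde V_i=V_i'$ otherwise. Expanding (Z) pair by pair gives the standard identity for pairwise zero-sum games,
$$\sum_i\big[c_i(U,V_i',\tilde V_{-i})-c_i(U,\tilde V)\big]=\sum_i\big[c_i(U,V')-c_i(U,\tilde V_i,V'_{-i})\big].$$
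Decoder $\mathcal D_i$ could play $\tilde V_i$, so the right side has nonpositive expectation. By Lemma 2, the left side has expectation at most $o(1)$ under $\bar P$, uniformly over equilibria.

Work under $\bar P$, and let $p_i$ be the probability that $V_i'\ne V_i$ given component $i$. By Lemma 3, $V_i'$ is a randomized function of $(A_i,V_i)$. This pair has the same law in component $i$ and in the main component. So $p_i$ is also the probability that $V_i'\ne V_i$ given the main component.

The $i$-th term on the left vanishes when $A_i=\bot$. The main component contributes at least $-\eta$ to its expectation. In component $i$, the state has law $\xi_{i,V_i}$ given all messages and actions, so (D) gives a contribution of at least $\mu\gamma p_i$. Therefore
$$\sum_ip_i\le\frac{K\mu^2+o(1)}{\mu\gamma}.$$
Every equilibrium outcome is thus within $O(\mu)+o(1)$ of $Q$, which proves the first claim.

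It follows that $\limsup_n\Gamma_e^n(R+\varepsilon)\le\Gamma_e^\circ(R)+\varepsilon$. The matching lower bound follows from $\Gamma_e^n\ge\Gamma_e$ and the lower semicontinuity of $\Gamma_e$. ∎
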